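\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Dimension Reduction via Inverse Conditional Moment Independence:\\ Core Subspaces and Estimation at the Exact Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse independence approach to dimension reduction seeks a subspace of codimension $d$ on which the first $r$ conditional moments of $p$ predictors, given the response, are constant. For $r=1$ this is an eigenvalue problem. For $r=2$ the eigenvectors of the associated matrix can miss the solution, however many of them are retained. We prove that the problem nevertheless has a small core. A single subspace, of dimension $O(d^2)$ for $r=2$ and polynomial in $d$ for each fixed $r$, determines the residual dependence of every candidate up to a constant factor. For fixed $r$ it is computable in polynomial time, up to an inverse polynomial additive error. For sub-Gaussian predictors, a fixed kernel with bounded weight functions and $n\ge p+2$ observations, this gives an estimator of codimension exactly $d$ whose cost is $\mathrm{poly}(n)+f(d)\log n$ real operations. When $r=2$, its residual dependence is at most a constant times the best possible plus $O_p(\sqrt{p/n})$, with constants free of $d$. No linearity, constant variance, eigenvalue gap or uniqueness condition is needed. For $r=2$ we also show that the rate is minimax, that the order $d^2$ is sharp, and that the cost cannot be polynomial in $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
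\end{abstract}

\section{Introduction}

Inverse regression reduces the dimension of a predictor vector $X\in\R^p$ by examining how its conditional moments change with a response $Y$. Sliced inverse regression \citep{Li91} uses the first moment, sliced average variance estimation \citep{CW91} uses the second, and principal fitted components (PFC; \citealp{Cook07}) rests on a model in which $Y$ shifts $X$ along a few directions.

Starting from the PFC model, \citet{LZL26} proposed to describe a reduction by the part of $X$ that it discards. The discarded part should have inverse conditional mean independence (ICMI) and inverse conditional variance independence (ICVI). Let $P_W$ denote the orthogonal projection onto a subspace $W$. We call $W$ \emph{$r$-independent} if
\begin{equation}\label{indep}
E\{(P_WX)^{\otimes k}\mid Y\}=E\{(P_WX)^{\otimes k}\}\quad\text{a.s.},\qquad k=1,\ldots,r.
\end{equation}
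The two requirements together are the case $r=2$. If $X\mid Y$ is normal, this case is full independence of $P_WX$ and $Y$. When the columns of $B\in\R^{p\times d}$ form a basis of $W^\perp$, \eqref{indep} is equivalent to the inverse model
\begin{equation}\label{model}
X=B\nu+\varepsilon,\qquad E\{\varepsilon^{\otimes k}\mid Y\}=E\{\varepsilon^{\otimes k}\},\quad k\le r,
\end{equation}
where the latent vector $\nu\in\R^d$ may depend on both $Y$ and $\varepsilon$ in any way.

\citet{LZL26} estimate $B$ by the leading eigenvectors of their ICMI and ICVI matrices, and relate these matrices to the central subspace under the linearity and constant variance conditions. This leaves open the problem of solving \eqref{indep} itself. Put $A(Y)=E\{XX^T\mid Y\}-E\{XX^T\}$ for centered $X$. Variance independence is the quadratic equation $P_WA(Y)P_W=0$, whereas the null space of the ICVI matrix solves the linear equation $A(Y)P_W=0$. The second equation also forces the cross moments of the retained and discarded parts to be constant. Proposition~\ref{prop:example} shows that the difference matters already for $d=1$.

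The same quadratic equation defines stationary subspace analysis \citep{vB09} and arises in covariance matching for domain generalization \citep{Chen22}. The available methods use local optimization, or assume generic covariance matrices \citep{Kiraly12}, or use eigenvectors and restrict the cross covariances \citep{Hara12,Wang22}. The analogous problem for alternating forms is NP-hard when $d$ is unrestricted \citep{Bei19}. We know of no polynomial-time estimator, even for fixed $d$, that has codimension exactly $d$ and attains the rate $\sqrt{p/n}$ without structural assumptions.

In this paper we construct such an estimator. It rests on a structure theorem (Theorem~\ref{thm:core}). There is a subspace $\V$, whose dimension does not depend on $p$, such that the dependence left in $P_WX$ is determined up to a constant factor by the small matrix $P_\V P_WP_\V$, simultaneously for all $W$ of codimension $d$. For the trace criterion the factor can be brought arbitrarily close to one. We call $\V$ a \emph{core}. Because the error is relative, the core remains accurate near the solutions, where the residual dependence is of the size of the sampling noise. The search for $B$ can therefore be confined to a space of bounded dimension. For sub-Gaussian predictors this yields an oracle inequality (Theorem~\ref{thm:est}), and under signal conditions it yields estimates of $B$ and of $d$ (Corollary~\ref{cor}). For $r=2$, Theorem~\ref{thm:lower} gives lower bounds on the rate, the size of the core and the cost. Our target throughout is \eqref{indep}. It determines the central subspace in the normal PFC model, but not in general.

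Several earlier ideas are used. For $r=1$ and the trace criterion, a core is given by leading eigenvectors; this is the theorem of \citet{FSS13}, see also \citet{Cohen15}. Moving the part of a candidate that lies outside the core into a few spare directions is a device from the same literature \citep{SW18}. A discrete analogue of the core is the Buss kernel for vertex cover \citep{BG93}. \citet{KP21} and \citet{PW22} bound the codimension of the intersection of all largest linear subspaces of a cubic hypersurface; such bounds concern exact zeros and do not allow for sampling error. Our construction adapts tensor and operator scaling \citep{BGOWW18,Derksen22,FSG23}, with steps like those of \citet{Atwood73} for optimal design. The new ingredients are a scaling that serves a whole linear family of tensors at once, and an induction that turns it into a relative bound for every $W$.

Section~\ref{sec:matrix} defines the criterion. Section~\ref{sec:core} constructs the core, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

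\section{Inverse independence matrix}\label{sec:matrix}

The response may take values in any measurable space. We fix a kernel
\begin{equation}\label{kernel}
K(y,y')=\int w(y,\xi)\,w(y',\xi)\,d\mu(\xi),\qquad |w|\le1,
\end{equation}
where $\mu$ is a probability measure and $w$ is real and jointly measurable. Up to a factor $1/2$, the Gaussian, Laplace and rational quadratic kernels have this form, with $w=\cos(u^Ty+\theta)$ and $\xi=(u,\theta)$. For a categorical response, independent random signs $w(y,\xi)=\xi_y$ give the \emph{categorical kernel} $I(y=y')$.

Let $\cH=L^2(\mu)$ and $\phi(y)=w(y,\cdot)-E\{w(Y,\cdot)\}$. Assuming $E\|X\|^r<\infty$, define
\[
T_k=E\{X^{\otimes k}\otimes\phi(Y)\}\in(\R^p)^{\otimes k}\otimes\cH,\qquad k=1,\ldots,r.
\]
We refer to the $k$ factors $\R^p$ as \emph{slots}. For a tensor $R$ in this space, $\|R\|$ is its Hilbert space norm, and $R[A_1,\ldots,A_k]$ is the result of applying the matrix or row vector $A_a$ in slot $a$. Inside brackets, $A^{(i)}$ stands for $i$ copies of $A$. Matrices carry the spectral norm.

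The inverse independence matrix $\Lambda(W)$ of a subspace $W$ is defined by
\begin{equation}\label{Lambda}
v^T\Lambda(W)v=\sum_{k=1}^r\big\|T_k[v^TP_W,P_W^{(k-1)}]\big\|^2,\qquad v\in\R^p.
\end{equation}
For $r=2$ and $E\{X\}=0$, it is the sum of the kernel ICMI and ICVI matrices of \citet{LZL26}, computed for $P_WX$. We measure the residual dependence by
\[
\rho(W)=\|\Lambda(W)\|^{1/2}\qquad\text{and}\qquad\rho_F(W)=\{\tr\Lambda(W)\}^{1/2}.
\]
Both vanish if $W$ is $r$-independent. For the kernels listed above the converse also holds, since an integrable function of $Y$ that is uncorrelated with almost every $w(Y,\xi)$ is constant. Write $\rho_d^*$ for the minimum of $\rho$ over subspaces of codimension $d$.

The following example shows that the eigenvectors of $\Lambda(\R^p)$ do not solve \eqref{indep}.

\begin{prop}\label{prop:example}
Let $r=2$, $p\ge3$ and $0<a_2<\cdots<a_p<1/3$, and use the categorical kernel. Let $Y$ be uniform on $\{\pm2,\ldots,\pm p\}$ and
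\[
X\mid(Y=\pm j)\sim N(0,I\pm A_j),\qquad A_j=a_j(2e_1e_1^T+e_1e_j^T+e_je_1^T).
\]
Then $\operatorname{cov}(X)=I$ and $(X_2,\ldots,X_p)$ is independent of $Y$, but no eigenvector of $\Lambda(\R^p)$ spans a $2$-independent subspace.
\end{prop}

Here it is enough to retain one direction. Yet even after retaining $p-1$ eigenvectors, the variance of the discarded part depends on $Y$.

\section{Core subspace via scaling}\label{sec:core}

This section is deterministic. It applies to any tensors $T_1,\ldots,T_r$ that are symmetric in their slots, with $\Lambda$, $\rho$ and $\rho_F$ defined through \eqref{Lambda}. We may take $\cH$ to be finite dimensional, and we put $\|T\|^2=\sum_k\|T_k\|^2$. The symbol $C_r$ denotes constants that depend only on $r$. Costs are counted in real arithmetic, and a symmetric eigendecomposition is counted as polynomially many operations.

\subsection{Methodology}

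Rather than delete an influential direction, we shrink it slightly, and we restore directions that have stopped being influential. Restoring keeps the number of affected directions small, whatever the range of signal strengths.

Let $u\mapsto R_u$ be a linear map from an $N$-dimensional Euclidean space to symmetric tensors with $l\ge1$ slots, and let $\beta,\gamma>0$. For $0\prec G\preceq I$ and $S=G^{1/2}$, define a quadratic form $q_G$ and a $p\times p$ matrix $M_G$ by
\[
q_G(u)=\beta^2\|u\|^2+\|R_u[S^{(l)}]\|^2,\qquad
v^TM_Gv=\sum_{a=1}^N\|R_{u_a}[v^TS,S^{(l-1)}]\|^2.
\]
Here $u_1,\ldots,u_N$ is a $q_G$-orthonormal basis, and $M_G$ does not depend on its choice. This normalization gives small members of the family the same weight as large ones, which is the source of the relative error. For a unit vector $v$, put $G(v,t)=G+(e^t-1)Svv^TS$.

\medskip\noindent\textbf{Algorithm 1 (scaling).} Start from $G=I$ and repeat the following, with $V$ the column space of $I-G$.
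\begin{enumerate}
\item If a unit vector $v$ has $v^TM_Gv>\gamma$, replace $G$ by $G(v,-1/(4l))$.
\item Otherwise, if a unit vector $v\in V$ has $v^TM_Gv<\gamma/4$, replace $G$ by $G(v,t)$, for the largest $t\le1/(4l)$ such that $G(v,t)\preceq I$.
\item Otherwise return $V$.
\end{enumerate}

The core is built in stages. Each stage fixes one more slot of $T_k$ inside the subspace found so far, and scales the family of tensors that results. The inputs are an integer $s\ge1$ and a tolerance $\epsilon>0$.

\medskip\noindent\textbf{Algorithm 2 (core).} For each $k=1,\ldots,r$, put $D_0=16ks$ and $D_{j+1}=17kD_j^{j+2}$, and proceed as follows.
\begin{enumerate}
\item For $t=\epsilon,2\epsilon,4\epsilon,\ldots$, run Algorithm 1 with $N=1$, $R_u=uT_k$, $\beta=\|T_k\|$ and $\gamma=t^2/(2\|T_k\|^2)$; if $t\ge\|T_k\|$, take the output to be $\{0\}$. Let $\tau_k$ be the first $t$ whose output has dimension at most $D_0$, and call that output $V_0$.
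\item For $j=0,\ldots,k-2$ and $u\in V_j^{\otimes(j+1)}$, let $R_u$ be the tensor obtained by pairing $u$ with the first $j+1$ slots of $T_k$. Run Algorithm 1 with $N=(\dim V_j)^{j+1}$, $\beta^2=\epsilon^2/N$ and $\gamma=1/(4kD_j)$. Let $V_{j+1}$ be the sum of $V_j$ and the output. If $V_j=\{0\}$, put $V_{j+1}=\{0\}$.
\end{enumerate}
Return $\V$, the sum over $k$ of the final subspaces $V_{k-1}$.

\subsection{Theoretical properties}

\begin{thm}\label{thm:core}
Let $1\le d\le s$, $d<p$ and $\epsilon\ge0$. There is a subspace $\V$ with $\dim\V\le C_rs^{r!}$ such that, for all subspaces $W$ and $W'$ of codimension $d$ with $P_\V P_WP_\V=P_\V P_{W'}P_\V$,
\begin{description}
\item[(i)] $\rho(W')\le C_r\{\rho(W)+\epsilon\}$;
\item[(ii)] $\rho_F(W')\le(1+C_r\sqrt{d/s}\,)\,\rho_F(W)+C_r\sqrt d\,\epsilon$;
\item[(iii)] $\|T_k[z^T,P_W^{(k-1)}]\|\le C_r\{\rho(W)+\epsilon\}$ for all $k\le r$ and all unit vectors $z\perp\V$.
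\end{description}
For $\epsilon>0$, Algorithm 2 returns such a subspace. For fixed $r$, its cost is polynomial in $p$, $s$, $\dim\cH$ and $\|T\|/\epsilon$.
\end{thm}

The roles of $W$ and $W'$ can be exchanged, so (i) and (ii) are two-sided. Taking $s=d$ and $r=2$ gives a core of dimension $O(d^2)$. Taking $s$ of order $d/\eta^2$ and $\epsilon=0$ preserves the trace criterion within a factor $1+\eta$ on the whole Grassmannian.

Part (iii) explains how far the linear equation $A(Y)P_W=0$ is from the quadratic one. If $W$ is nearly $2$-independent, then the cross moments of $P_WX$ with $z^TX$ are nearly constant for every direction $z$ orthogonal to the core. Thus the restriction implicit in the eigenvector method holds automatically outside $O(d^2)$ directions, and these directions are the same for all $W$.

\section{Estimation at the exact dimension}\label{sec:est}

\subsection{Methodology}

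Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, and put
\[
\widehat T_k=\frac1n\sum_{i=1}^nX_i^{\otimes k}\otimes\widehat\phi_i,\qquad
\widehat\phi_i=w(Y_i,\cdot)-\frac1n\sum_{j=1}^nw(Y_j,\cdot).
\]
Only the inner products of the $\widehat\phi_i$ matter, so they can be represented in $\R^n$ by factorizing the doubly centered kernel matrix. Define $\widehat\Lambda$ and $\widehat\rho$ from $\widehat T$. For $1\le d<p$, the estimator $\widehat W_d$ is obtained in three steps. (If $\widehat T=0$, any subspace of codimension $d$ will do.)
\begin{enumerate}
\item Apply Algorithm 2 to $\widehat T$ with $s=d$ and $\epsilon=\|\widehat T\|/(np^{r/2})$, and obtain $\V$.
\item Let $\cL\supseteq\V$ be any subspace of dimension $\min(\dim\V+d,p)$.
\item Among the subspaces $W$ of codimension $d$ with $W^\perp\subseteq\cL$, let $\widehat W_d$ minimize
\[
\psi(W)=\|P_\cL\widehat\Lambda(W)P_\cL\|^{1/2}
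\]
to within $\epsilon$.
\end{enumerate}
Neither the number of variables nor the size of the matrix in the last step depends on $n$ or $p$. The procedure has no tuning parameter besides $r$, $d$ and the kernel.

\subsection{Asymptotic properties}

We make one assumption on the distribution.

\begin{description}
\item[Condition 1.] There is a constant $\sigma$ such that $(E|v^TX|^m)^{1/m}\le\sigma\sqrt m$ for all unit vectors $v$ and all $m\ge1$.
\end{description}

Below, $C$ denotes constants that depend only on $r$ and $\sigma$. For $t\ge2$, let
\[
\delta_n=\sqrt{\frac{p+t}{n}}\;\{p(t+\log n)\}^{(r-2)/2}.
\]
For means and variances, that is, for $r=2$, this is $\sqrt{(p+t)/n}$.

\begin{thm}\label{thm:est}
Let $r\ge2$, $t\ge2$ and $n\ge p+t$, and assume \eqref{kernel} and Condition 1. With probability at least $1-e^{-t}$,
\begin{equation}\label{oracle}
\rho(\widehat W_d)\le C_r\,\rho_d^*+C\delta_n\qquad\text{for all }1\le d<p.
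\end{equation}
Given the kernel matrix, $\widehat W_d$ can be computed in
\[
n^{C_r}+\exp\{C_r\,d^{\,r!+1}\log(2d)\}\log n
\]
operations.
\end{thm}

The exponent of $n$ does not depend on $d$. For $r=2$ the cost is polynomial in $n$ as long as $d^3\log d=O(\log n)$. The theorem does not require \eqref{model} to hold, nor the minimizer of $\rho$ to be unique.

\subsection{Connections to the PFC model}

Suppose now that \eqref{model} holds. Let $W_*$ be an $r$-independent subspace of the smallest codimension $d_*$, where $1\le d_*<p$. Define the signal strength $\kappa\ge0$ by
\[
\kappa^2=\min_{b,U}\sum_{k=1}^r\|T_k[b^T,P_U^{(k-1)}]\|^2,
\]
where $b$ ranges over unit vectors in $W_*^\perp$ and $U$ over subspaces of $W_*$ with $\dim U\ge p-2d_*$. Put $\widehat W_0=\R^p$ and $\widehat W_p=\{0\}$.

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:est}, the following hold with probability at least $1-e^{-t}$.
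\begin{description}
\item[(i)] $\rho(\widehat W_{d_*})\le C\delta_n$ and $\rho_F(\widehat W_{d_*})\le C\sqrt{d_*}\,\delta_n$.
\item[(ii)] If $\kappa>0$, then $\|P_{\widehat W_{d_*}}-P_{W_*}\|\le C\delta_n/\kappa$.
\item[(iii)] Let $\lambda\ge C\delta_n$, and let $\widehat d$ be the least $d$ with $\widehat\rho(\widehat W_d)\le\lambda$. Then $\widehat d\le d_*$ and $\rho(\widehat W_{\widehat d})\le2\lambda$. If $\rho^*_{d_*-1}>2\lambda$, then $\widehat d=d_*$.
\end{description}
\end{cor}

In the normal PFC model, $\nu$ is a function of $Y$ and $\varepsilon$ is independent of $Y$. Then $W_*^\perp$ is the span of the centered inverse means, and the central subspace is $\operatorname{cov}(X)^{-1}W_*^\perp$ \citep{Cook07}. The term $k=1$ shows that $\kappa^2$ is at least the $d_*$th eigenvalue of the ICMI matrix, so (ii) with $r=2$ gives the usual rate. But $\kappa$ can also be positive when all inverse means coincide. In Proposition~\ref{prop:example}, $\kappa^2$ is a positive multiple of $\min_U\sum_ja_j^2\|P_Ue_j\|^2\ge a_2^2(p-2)$. For fixed $p$, our estimator is therefore root-$n$ consistent in that example, while the eigenvector method is inconsistent.

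\section{Lower bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $r=2$ and use the categorical kernel.
\begin{description}
\item[(i)] Let $72\le p\le n$ and $1\le d\le p/2$. For every estimator $\widetilde W$ of codimension $d$, there is a normal PFC model with $\rho_d^*=0$, satisfying Condition 1 with an absolute constant, under which
\[
\pr\{\rho(\widetilde W)\ge\tfrac14\sqrt{p/n}\}\ge3/4.
\]
\item[(ii)] For every odd $d\ge3$ there is a distribution for which any subspace satisfying Theorem~\ref{thm:core}(i), with $\epsilon=0$ and any finite constant, has dimension at least $d^2/4$.
\item[(iii)] Let $a,b>0$. Suppose that a randomized Turing machine runs in time polynomial in $n$ for all $d<p\le n$. Suppose also that, whenever $X$ is uniform on $\{-1,1\}^p$ and $\rho_d^*=0$, it returns with probability at least $2/3$ a rational basis of a subspace of codimension $d$ with $\rho\le p^an^{-b}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
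\end{description}
\end{thm}

Part (i) is a standard Bayes argument; \citet{ACML26} give exact bounds of this kind for removing a mean shift. Part (iii) is a version with sampling error of the graph reduction of \citet{Bei19}.

\section{Discussion}\label{sec:disc}

We have shown that inverse independence of any fixed order reduces to a problem whose size depends only on the number of retained directions. For means and variances of sub-Gaussian predictors, this gives the minimax rate at the exact dimension, in polynomial time for fixed $d$.

The results are theoretical. The constants are large, the last step of the estimator uses a general solver for polynomial inequalities, and we report no numerical study. For $r\ge3$ we do not claim that the exponent $r!$ or the rate $\delta_n$ is optimal. Theorem~\ref{thm:est} assumes a fixed kernel, so it does not cover the data-dependent angle kernel of \citet{LZL26}. Theorem~\ref{thm:core} has no distributional assumption, and an extension to that kernel or to heavy-tailed predictors needs only a replacement for the concentration bound in Lemma~\ref{lem:conc}.

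\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
We have $\|A_j\|=(1+\sqrt2)a_j<1$, and $(X_2,\ldots,X_p)$ is standard normal given $Y$. Moreover $T_1=0$, and $\Lambda(\R^p)$ is a positive multiple of $M=\sum_jA_j^2$, where
\[
(Mv)_1=\sum_{j\ge2}a_j^2(5v_1+2v_j),\qquad (Mv)_j=a_j^2(2v_1+v_j),\quad j\ge2.
\]
Suppose that $Mv=\lambda v$ and that $v\ne0$ spans a $2$-independent subspace. Then $v^TA_jv=2a_jv_1(v_1+v_j)=0$ for all $j$. If $v_1\ne0$, then $v_j=-v_1$ and $\lambda=-a_j^2<0$, which is impossible. If $v_1=0$, then $a_j^2v_j=\lambda v_j$ for all $j$, so exactly one $v_j$ is nonzero. This contradicts $(Mv)_1=0$.
\end{proof}

For a tensor $R$, a slot $a$ and an integer $m\ge1$, define
\[
|R|_{a,m}=m^{-1/2}\max_F\|R[I,\ldots,F,\ldots,I]\|,
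\]
where $F$ is placed in slot $a$ and ranges over orthogonal projections of rank at most $m$. This is the root mean square of the $m$ largest singular values of $R$, viewed as a matrix with rows indexed by slot $a$. A \emph{contraction} is a matrix of norm at most one. We use three standard facts.
\begin{description}
\item[(F1)] $|R|_{a,m}$ is a norm, it is nonincreasing in $m$, and it is at most $\|R\|/\sqrt m$.
\item[(F2)] Applying contractions in the slots increases neither $|R|_{a,m}$ nor $\|R\|$.
\item[(F3)] If $R$ has a matrix of rank at most $D$ in slot $a$, and $D\ge m$, then $\|R\|^2\le D|R|_{a,m}^2$.
\end{description}

\begin{lemma}\label{lem:stop}
Algorithm 1 stops after at most $64N\gamma^{-1}\log(1+\|R\|^2/\beta^2)$ updates, where $\|R\|=\max_{\|u\|=1}\|R_u\|$. Its output satisfies $\dim V\le4N/\gamma$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(G)=\frac1l\log\det q_G-\frac\gamma2\log\det G.
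\]
Since $G(v,t)=S\{I+(e^t-1)vv^T\}S$, all iterates satisfy $0\prec G\preceq I$, and $\log\det G(v,t)=\log\det G+t$. Split each slot of $R_u[S^{(l)}]$ along $v$ and $v^\perp$. The matrix of $q_{G(v,t)}$ then takes the form $q(t)=\sum_{j=0}^le^{jt}H_j$ with $H_j\succeq0$. Let $f(t)=l^{-1}\log\det q(t)$, so that
\[
f'(t)=l^{-1}\tr\{q(t)^{-1}q'(t)\},\qquad f'(0)=v^TM_Gv.
\]
In the semidefinite order, $q(t)$ lies between $q(0)$ and $e^{lt}q(0)$, and $q'(t)$ lies between $q'(0)$ and $e^{lt}q'(0)$. Hence $e^{-l|t|}f'(0)\le f'(t)\le e^{l|t|}f'(0)$. For $|t|\le1/(4l)$ this gives $\frac34f'(0)\le f'(t)\le\frac32f'(0)$.

The derivative of $\Phi$ in $t$ is therefore at least $\gamma/4$ in step 1 and at most $-\gamma/8$ in step 2. No update increases $\Phi$, and an update of full length $1/(4l)$ lowers it by at least $\gamma/(32l)$. As $\Phi\ge(N/l)\log\beta^2$ and $\Phi(I)\le(N/l)\log(\beta^2+\|R\|^2)$, there are at most $32N\gamma^{-1}\log(1+\|R\|^2/\beta^2)$ full updates.

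Step 1 raises the rank of $I-G$ by at most one. In step 2 we have $Sv\in V$, so the rank does not rise. If step 2 is shorter than $1/(4l)$, then $I-G(v,t)$ is singular on $V$ and the rank falls. Thus short updates are no more numerous than full ones. Finally, at termination $(\gamma/4)\dim V\le\tr M_G\le N$.
\end{proof}

The next two proofs use the following observation. Given a subspace $U$, let $\bar P$ be the projection onto $S^{-1}U$, which has the same codimension. Then $S\bar P=P_US\bar P$, and transposition gives
\begin{equation}\label{pull}
\bar PS=(\bar PS)P_U,\qquad\text{where $\bar PS$ is a contraction.}
\end{equation}
Also, $I-\bar P^{\otimes l}$ is at most the sum of the $l$ commuting projections that apply $I-\bar P$ in one slot.

\begin{lemma}\label{lem:flat}
Let $V$ be the output of Algorithm 1, and let $Q$ be the projection onto any subspace of $V^\perp$. Let $U$ have codimension at most $c$, where $2lc\gamma\le1$. Then for all $u$ and all unit vectors $z$,
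\[
\max\Big\{\|R_u[Q^{(l)}]\|^2,\ \gamma^{-1}\|R_u[z^TQ,Q^{(l-1)}]\|^2\Big\}\le2\beta^2\|u\|^2+2\|R_u[P_U^{(l)}]\|^2.
\]
\end{lemma}

\begin{proof}
Let $G$ be the last iterate and $u\ne0$. Complete $u/\sqrt{q_G(u)}$ to a $q_G$-orthonormal basis. Since $M_G\preceq\gamma I$, we obtain
\begin{equation}\label{flat}
|R_u[S^{(l)}]|_{1,1}^2\le\gamma q_G(u).
\end{equation}
Because $Q=QS$, (F2) and \eqref{flat} bound the left side of the lemma by $q_G(u)$. By the observation above, symmetry and \eqref{flat},
\[
\|R_u[S^{(l)}]\|^2\le\|R_u[(\bar PS)^{(l)}]\|^2+lc\gamma q_G(u)\le\|R_u[P_U^{(l)}]\|^2+q_G(u)/2.
\]
Add $\beta^2\|u\|^2$ to both sides and rearrange.
\end{proof}

\begin{lemma}\label{lem:start}
Fix $k$, and let $Q_0=I-P_{V_0}$ in Algorithm 2. Then $|T_k[Q_0^{(k)}]|_{1,1}\le\tau_k$. For every $W$ of codimension at most $s$,
\[
\epsilon\le\tau_k\le\epsilon+8\,|T_k[P_W^{(k)}]|_{1,s}.
\]
\end{lemma}

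\begin{proof}
Consider a trial value $t<\|T_k\|$, with last iterate $G$ and output $V$. Here $\|T_k\|^2\le q_G(1)\le2\|T_k\|^2$. Hence $\|T_k[v^TS,S^{(k-1)}]\|^2$ is at most $t^2$ for every unit vector $v$, and at least $t^2/8$ if $v\in V$. The first claim follows from (F2), and it is trivial if $\tau_k\ge\|T_k\|$.

Put $\alpha=|T_k[P_W^{(k)}]|_{1,s}$. For the second claim it is enough to show that $t\ge4\alpha$ implies $\dim V\le16ks$. Let $\bar P$ be the projection onto $S^{-1}W$. Let $F$ be the projection onto $V\cap S^{-1}W$, and let $h\ge\dim V-s$ be its rank. If $h<s$, we are done. Otherwise
\[
\frac{ht^2}8\le\|T_k[FS,S^{(k-1)}]\|^2\le\|T_k[FS,(\bar PS)^{(k-1)}]\|^2+(k-1)st^2\le h\alpha^2+(k-1)st^2.
\]
The last step uses $F=F\bar P$, \eqref{pull}, (F2) and (F3). As $\alpha^2\le t^2/16$, we get $h\le16(k-1)s$.
\end{proof}

We now come to the main step. Fix $k\le r$, a subspace $W$ of codimension at most $s$, and an integer $1\le m\le s$. Write $P=P_W$. For a projection $Q$ and $0\le j\le k$, let $b(j,Q)$ be the largest of the numbers
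\[
|T_k[P^{(i)},Q^{(k-i)}]|_{a,m}\ \ (a\le i),\qquad|T_k[P^{(i)},Q^{(k-i)}]|_{a,1}\ \ (a>i),
\]
over $0\le i\le j$. Thus slots that hold $P$ are measured at level $m$, and slots that hold $Q$ at the stronger level $1$.

\begin{lemma}\label{lem:main}
Let $\V$ be the output of Algorithm 2, let $Q=I-P_\V$, and let $J$ be the projection onto $P\V$. Then
\[
b(k,Q)\le C_r(\tau_k+\zeta),\qquad\text{where }\zeta=|T_k[J,P^{(k-1)}]|_{1,m}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stop}, stage $j$ adds at most $16kD_j^{j+2}$ dimensions, so $\dim V_j\le D_j$ for all $j$. Put $V_k=V_{k-1}$, $Q_j=I-P_{V_j}$ and $b_j=b(j,Q_j)$. Lemma~\ref{lem:start} gives $b_0\le\tau_k$ and $\epsilon\le\tau_k$, and (F2) gives $b(k,Q)\le b_k$. It therefore suffices to prove
\begin{equation}\label{rec}
b_{j+1}\le2(\epsilon+\zeta)+3\cdot2^kb_j,\qquad0\le j\le k-1.
\end{equation}
The terms of $b_{j+1}$ with $i\le j$ are at most $b_j$ by (F2), so we need only treat $i=j+1$. Let $l=k-j-1$ and $A=PP_{V_j}$. Let $P_j$ be the projection onto $W\cap V_j^\perp$, which has codimension at most $s+D_j\le2D_j$. Define
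\[
Z=T_k[A^{(j+1)},P_j^{(l)}],\qquad Z'=T_k[A^{(j+1)},Q_{j+1}^{(l)}].
\]

\emph{\textbf{Step 1: A bound on $Z$.}} The column space of $A$ lies in $P\V\subseteq W$, so $J=JP$ and $A=JP_{V_j}=J-JQ_j$. Also $P_j=P_jP=P_jQ_j$. Expand $Z$ using $A=J-JQ_j$. For the term $T_k[J^{(j+1)},P_j^{(l)}]$, the norm $|\cdot|_{1,m}$ is at most $\zeta$. Up to sign and the order of the slots, every other term is obtained by applying contractions to some $T_k[P^{(i)},Q_j^{(k-i)}]$ with $i\le j$. Since $A$ has rank at most $D_j$ and $m\le D_j$, (F1)--(F3) give
\begin{equation}\label{Zbound}
|Z|_{1,m}\le\theta:=\zeta+2^kb_j,\qquad\|Z\|^2\le D_j\theta^2.
\end{equation}

\emph{\textbf{Step 2: From $Z$ to $Z'$.}} We claim that
\begin{equation}\label{Zprime}
|Z'|_{a,m}\le2(\epsilon+\theta)\ \ (a\le j+1),\qquad|Z'|_{a,1}\le2(\epsilon+\theta)\ \ (a>j+1).
\end{equation}
If $l=0$, then $Z'=Z$ and the claim follows from \eqref{Zbound}. Let $l\ge1$. Apply Lemma~\ref{lem:flat} to the family of stage $j$, with $U=W\cap V_j^\perp$, $c=2D_j$ and the projection $Q_{j+1}$. Its condition holds because $2lc\gamma=l/k$.

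For any projection $F$, the rows $u$ of the Kronecker product $(FA)\otimes A^{\otimes j}$ lie in $V_j^{\otimes(j+1)}$, and their squared lengths sum to at most $N$. Sum the first bound of Lemma~\ref{lem:flat} over these rows, with $F$ of rank at most $m$. This gives
\[
\|Z'[F,I^{(k-1)}]\|^2\le2\epsilon^2+2\|Z[F,I^{(k-1)}]\|^2\le2\epsilon^2+2m\theta^2.
\]
Next sum the second bound, with $F=I$. This gives
\[
|Z'|_{j+2,1}^2\le\gamma(2\epsilon^2+2\|Z\|^2)\le2\epsilon^2+2\theta^2,
\]
because $\gamma D_j\le1$. The tensor $Z'$ is symmetric within each of its two groups of slots, so \eqref{Zprime} follows.

\emph{\textbf{Step 3: From $A$ to $P$.}} Expand $T_k[P^{(j+1)},Q_{j+1}^{(l)}]$ using $P=A+PQ_j$. One term is $Z'$. Each other term has $A$ in $i\le j$ slots. Expand these slots again, using $A=P-PQ_j$, and collect terms. The result is the identity obtained by expanding $Z'$ directly,
\[
T_k[P^{(j+1)},Q_{j+1}^{(l)}]=Z'-\sum T_k[L_1,\ldots,L_{j+1},Q_{j+1}^{(l)}],
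\]
where each $L_a$ is $P$ or $-PQ_j$, and not all are $P$. There are fewer than $2^k$ summands. Each is obtained by contractions and a permutation from some $T_k[P^{(i)},Q_j^{(k-i)}]$ with $i\le j$, and its last $l$ slots come from slots that hold $Q_j$. So each contributes at most $b_j$ to every norm in \eqref{Zprime}. This proves \eqref{rec}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:core}}]
First let $\epsilon>0$. The recursion for $D_j$ gives $D_{k-1}\le C_rs^{k!}$, and hence the bound on $\dim\V$. By Lemma~\ref{lem:stop}, a run in the first part of Algorithm 2 makes $O(\|T\|^2/\epsilon^2)$ updates. A run in the second part makes $O\{kND_j\log(1+N\|T\|^2/\epsilon^2)\}$ updates, with $N\le p^r$. Each update takes a polynomial amount of linear algebra. In particular, the constraint in step 2 of Algorithm 1 reads $(e^t-1)v^TS(I-G)^+Sv\le1$, where $+$ denotes the Moore--Penrose inverse. This proves the cost bound.

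Both $\zeta$ and $|T_k[P^{(k)}]|_{1,s}$ are at most $|T_k[P^{(k)}]|_{1,m}$. Lemmas~\ref{lem:start} and~\ref{lem:main} thus give
\begin{equation}\label{mixed}
b(k,I-P_\V)\le C_r\big\{|T_k[P_W^{(k)}]|_{1,m}+\epsilon\big\}
\end{equation}
for all $k$, $W$ and $m\le s$. For $\epsilon=0$, take a sequence of tolerances tending to zero along which $P_\V$ converges. The left side of \eqref{mixed} is continuous in $P_\V$, so the limit satisfies \eqref{mixed} with $\epsilon=0$. From here on we use only \eqref{mixed}.

Write $P=P_W$, $P'=P_{W'}$ and $Q=I-P_\V$. Taking $m=1$ in \eqref{mixed} gives (iii), since $|T_k[P^{(k)}]|_{1,1}\le\rho(W)$.

Let $B$ and $B'$ be orthonormal bases of $W^\perp$ and $W'^\perp$. By hypothesis, $P_\V BB^TP_\V=P_\V B'B'^TP_\V$. After a change of the basis $B'$, we may assume $P_\V B=P_\V B'$. Then $QB$ and $QB'$ have the same Gram matrix. So there is an orthogonal matrix $O$ that maps $QB$ to $QB'$ and fixes every vector orthogonal to their columns. It satisfies $OB=B'$, and therefore
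\[
O^TP'=PO^T=P+L,\qquad L=P(O^T-I).
\]
Here $L=LQ$, $\|L\|\le2$ and $L$ has rank at most $2d$. The tensors $T_k[P'^{(k)}]$ and $T_k[(P+L)^{(k)}]$ differ by an orthogonal map in each slot, so they have the same norms.

Expanding $(P+L)^{(k)}$ and using \eqref{mixed} with $m=1$, we get
\[
|T_k[P'^{(k)}]|_{1,1}\le3^kC_r\{\rho(W)+\epsilon\}.
\]
Since $\rho(W')^2\le\sum_k|T_k[P'^{(k)}]|_{1,1}^2$, this proves (i).

For (ii), take $m=s$. Every term of the expansion other than $T_k[P^{(k)}]$ has $L$ in some slot, and \eqref{mixed} controls that slot at level $1$. By (F3) and (F1),
\[
\big\|T_k[(P+L)^{(k)}]-T_k[P^{(k)}]\big\|\le3^k\sqrt{2d}\,C_r\big\{s^{-1/2}\|T_k[P^{(k)}]\|+\epsilon\big\}.
\]
Since $\rho_F(W)^2=\sum_k\|T_k[P^{(k)}]\|^2$, the triangle inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Delta^2=\max_{\|v\|=1}\sum_k\|(\widehat T_k-T_k)[v^T,I^{(k-1)}]\|^2$. Then $|\widehat\rho(W)-\rho(W)|\le\Delta$ for all $W$. Under the assumptions of Theorem~\ref{thm:est}, $\pr(\Delta>C\delta_n)\le e^{-t}$.
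\end{lemma}

\begin{proof}
The first claim follows from the triangle inequality and (F2). For the second, fix $k\ge2$, a value $\xi$, and the coordinates in the last $k-2$ slots. Let $g$ be the product of these $k-2$ coordinates of $X$, let $H=gXX^T$ and $w=w(Y,\xi)$, and let $E_n$ denote the sample mean. The corresponding $p\times p$ slice of $\widehat T_k-T_k$ is
\begin{equation}\label{slice}
(E_n-E)(wH)-E_n(w)\,(E_n-E)(H)-(E_n-E)(w)\,E(H).
\end{equation}
Let $\eta_i$ be independent random signs. By symmetrization, the contraction principle for Rademacher sums \citep[Lemma 6.3 and Theorem 4.4]{LT91} and H\"older's inequality, the spectral norm of each of the first two terms has $L^t$ norm at most
\[
2\,\Big\|\max_i|g_i|\Big\|_{L^{2t}}\ \Big\|\,\big\|n^{-1}\textstyle\sum_i\eta_iX_iX_i^T\big\|\,\Big\|_{L^{2t}}.
\]
Condition 1 and a union bound show that the first factor is at most $C(t+\log n)^{(k-2)/2}$. For the second, apply Bernstein's inequality to the centered sub-exponential variables $\eta_i(v^TX_i)^2$, for $v$ in a $1/4$-net of the sphere with at most $9^p$ points \citep[Sections 2.8 and 4.4]{Ver18}. Integrating the tail bounds this factor by $C\sqrt{(p+t)/n}$, because $p+t\le n$. The last term of \eqref{slice} has $L^t$ norm at most $C\sqrt{t/n}$, by Hoeffding's inequality and $\|E(H)\|\le C$. For $k=1$, the same argument with $H=X$ gives $C\sqrt{(p+t)/n}$.

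Now $\Delta^2$ is at most the $\mu$-integral of the sum of the squared norms of all slices, and there are $p^{k-2}$ slices of order $k\ge2$. Minkowski's inequality in $L^{t/2}$ gives $\|\Delta\|_{L^t}\le C\delta_n$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
\emph{\textbf{Step 1: Optimization error.}} Let $W$ minimize $\widehat\rho$ over subspaces of codimension $d$. The projection of $W^\perp$ onto $\V^\perp$ has dimension at most $\dim\cL-\dim\V$. So an orthogonal map that fixes $\V$ pointwise takes $W$ to a subspace $W'$ with $W'^\perp\subseteq\cL$ and $P_\V P_{W'}P_\V=P_\V P_WP_\V$. By Theorem~\ref{thm:core}(i) for $\widehat T$,
\[
\psi(\widehat W_d)\le\psi(W')+\epsilon\le\widehat\rho(W')+\epsilon\le C_r\{\widehat\rho(W)+\epsilon\}.
\]
Apply Lemma~\ref{lem:main} to $\widehat T$ and $\widehat W_d$, with $m=1$. Since $P_{\widehat W_d}\V\subseteq\V+\widehat W_d^\perp\subseteq\cL$, we have $\zeta\le\psi(\widehat W_d)$. Lemma~\ref{lem:start}, applied to $W$, gives $\tau_k\le\epsilon+8\widehat\rho(W)$. The terms with $i=k$ in Lemma~\ref{lem:main} now yield
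\begin{equation}\label{opt}
\widehat\rho(\widehat W_d)\le C_r\{\widehat\rho(W)+\epsilon\}.
\end{equation}

\emph{\textbf{Step 2: Sampling error.}} Condition 1 gives $\|T\|\le Cp^{r/2}$, and $\|\widehat T-T\|\le\sqrt p\,\Delta$. On the event $\Delta\le C\delta_n$ we thus have $\epsilon\le(C+\Delta)/n\le C\delta_n$. Lemma~\ref{lem:conc} and \eqref{opt} give \eqref{oracle} on this event, for all $d$.

\emph{\textbf{Step 3: Cost.}} Computing $\V$ takes $n^{C_r}$ operations by Theorem~\ref{thm:core}. Let $\ell=\dim\cL\le C_rd^{r!}$. In an orthonormal basis of $\cL$, describe $W^\perp$ by a matrix $\Gamma\in\R^{\ell\times d}$ with $\Gamma^T\Gamma=I$. The restriction of $\widehat\Lambda(W)$ to $\cL$ is then an $\ell\times\ell$ matrix $\Psi(\Gamma)$ of polynomials of degree at most $4r$, whose coefficients can be found in $n^{C_r}$ operations. For $x\ge0$, we have $\psi(W)\le x$ exactly when the $\ell$ elementary symmetric functions of the eigenvalues of $x^2I-\Psi(\Gamma)$ are nonnegative. These are polynomials in $\Gamma$ of degree at most $4r\ell$.

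By \citet[Theorem 1.1]{Ren92}, the solvability of $M$ polynomial equations and inequalities, of degree at most $D\ge2$ in $N$ real variables, can be decided in $(MD)^{O(N)}$ real operations. Hence we can decide in $(2\ell)^{C_r\ell d}$ operations whether a given box contains an orthonormal $\Gamma$ with $\psi\le x$. This count includes expanding the polynomials.

Bisection on $x\in[0,\|\widehat T\|]$ finds a feasible level within $\epsilon/2$ of the minimum. Bisection on the entries of $\Gamma$ then finds a box of Frobenius diameter $\omega=\epsilon/(8r\|\widehat T\|)$ that contains a feasible point. The orthonormal matrix nearest to the center of the box is within $2\omega$ of that point, so the two projections differ by at most $4\omega$. As $\psi$ is Lipschitz in $P_W$ with constant $r\|\widehat T\|$, this matrix minimizes $\psi$ to within $\epsilon$. The number of decisions is at most $C_r\ell d\log n$, which gives the stated cost.
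\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Work on the event $\Delta\le C\delta_n$. Write $\widehat W=\widehat W_{d_*}$ and $P=P_{\widehat W}$.

(i) The first bound is \eqref{oracle} with $\rho_{d_*}^*=0$. Let $I-F$ be the projection onto $\{v:Pv\in W_*\}$, so that $F$ has rank at most $d_*$. Applying $I-F$ in all slots annihilates $T_k[P^{(k)}]$. Hence $\|T_k[P^{(k)}]\|^2\le k\|T_k[FP,P^{(k-1)}]\|^2$, and summing over $k$ gives $\rho_F(\widehat W)^2\le rd_*\rho(\widehat W)^2$.

(ii) The two subspaces have the same dimension. So there is a unit vector $v\in\widehat W$ for which $b=v-P_{W_*}v$ has length $\|P-P_{W_*}\|$. Let $U=\widehat W\cap W_*$. Since $T_k[(v-b)^T,P_U^{(k-1)}]=0$,
\[
\rho(\widehat W)^2\ge\sum_k\|T_k[v^T,P_U^{(k-1)}]\|^2=\sum_k\|T_k[b^T,P_U^{(k-1)}]\|^2\ge\kappa^2\|b\|^2.
\]

(iii) By \eqref{opt}, $\widehat\rho(\widehat W)\le C\delta_n\le\lambda$, so $\widehat d\le d_*$. Also $\rho(\widehat W_{\widehat d})\le\lambda+\Delta\le2\lambda$. The last claim follows because $\rho_d^*$ is nonincreasing in $d$.
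\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(i) Let $Y$ be a random sign and $X=\theta Y+\varepsilon$, with $\varepsilon\sim N(0,I)$ independent of $Y$. Then $\rho_d^*=0$ and $\rho(W)^2\ge\|P_W\theta\|^2/2$. Draw $\theta$ from $N(0,I/n)$. Given the data, $\theta$ is normal with covariance $I/(2n)$. Thus $2n\|P_{\widetilde W}\theta\|^2$ is conditionally noncentral chi-squared, and it is stochastically at least $\chi^2_{p-d}$. By Chebyshev's inequality,
\[
\pr\{\|P_{\widetilde W}\theta\|^2\le p/(8n)\}\le16/p,\qquad\pr(\|\theta\|^2>2)\le2/p.
\]
Since $18/p\le1/4$, some $\theta$ with $\|\theta\|^2\le2$ has the required property.

For the other two parts, take a graph on $\{1,\ldots,p\}$ with $M\ge1$ edges. Let $X$ be uniform on $\{-1,1\}^p$, let $\{i,j\}$ be an independent uniform edge, and let $Y=(\{i,j\},X_iX_j)$. Then $T_1=0$, and the components of $T_2$ in an orthonormal basis indexed by the categories are $\pm(e_ie_j^T+e_je_i^T)/(2M)$. Since $\|xy^T+yx^T\|\ge\|x\|\|y\|$,
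\begin{equation}\label{edge}
\rho(W)\ge p^{-2}\|P_We_i\|\,\|P_We_j\|\qquad\text{for every edge }\{i,j\}.
\end{equation}
If $\mathcal J$ is a vertex cover, the coordinates outside $\mathcal J$ are independent of $Y$. So $W_{\mathcal J}=\{v:v_i=0\text{ for all }i\in\mathcal J\}$ has $\rho(W_{\mathcal J})=0$.

(ii) Put $g=(d+1)/2$, and take $g$ disjoint stars with $g$ leaves each, so that $p=g^2+g$. The leaves of one star and the centers of the others form an inclusion-minimal cover $\mathcal J$ of size $d$. Suppose that $W$ has codimension $d$, has $\rho(W)=0$ and is close to $W_{\mathcal J}$. By \eqref{edge}, $\{i:P_We_i=0\}$ is a cover, and it is contained in $\mathcal J$. It therefore equals $\mathcal J$, and $W=W_{\mathcal J}$. Thus $W_{\mathcal J}$ is an isolated zero of $\rho$.

Let $\V$ satisfy Theorem~\ref{thm:core}(i) with $\epsilon=0$, and suppose that $\dim\V^\perp>d$. The rotations $O$ of $\V^\perp$, extended by the identity on $\V$, form a connected group, and each $OW_{\mathcal J}$ is a zero of $\rho$. Hence they all preserve $W_{\mathcal J}$. If some $x\in W_{\mathcal J}^\perp$ were not in $\V$, the vectors $Ox-x$ would lie in $W_{\mathcal J}^\perp$ and span $\V^\perp$, whose dimension exceeds $d$. So $e_i\in\V$ for all $i\in\mathcal J$. Every vertex belongs to such a cover, and thus $\V=\R^p$, a contradiction. We conclude that $\dim\V\ge p-d=(d^2+3)/4$.

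(iii) Suppose that the graph has a vertex cover of size $d$, so that $\rho_d^*=0$. Simulate $n$ observations, with $n\ge p$ polynomial in $p$ and $p^an^{-b}<p^{-3}$, and run the machine. When it succeeds, its output $W$ has $\rho(W)<p^{-3}$. By \eqref{edge}, the set $\mathcal J=\{i:\|P_We_i\|^2<1/p\}$ is then a cover. Moreover,
\[
d=\sum_{i=1}^p(1-\|P_We_i\|^2)>|\mathcal J|(1-1/p)\ge|\mathcal J|-1,
\]
so $|\mathcal J|\le d$. A cover can be checked directly. This decides the NP-complete vertex cover problem in randomized polynomial time.
\end{proof}

\end{document}
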